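# Near-Optimal Regret for Online Learning with Feedback Graphs and Arbitrarily Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with feedback graphs when the number of actions is arbitrarily large and the loss vectors belong to a known class. For classes of Littlestone dimension $d$, we determine the minimax regret of every family of directed graphs with self-loops, up to a factor $O(\ln T)$. The rate is $\sqrt T$ if the independence numbers are bounded, $T$ if the fractional domination numbers are unbounded, and $T^{(2d+1)/(3d+2)}$ in all remaining cases. The upper bounds allow the graph to change in every round. For fixed graphs we also give a best-of-both-worlds algorithm whose bounds do not involve the number of actions. Finally, every class that is learnable with full information remains learnable under any sequence of graphs of bounded independence number. The rate can deteriorate, and we find by how much: $\sqrt T$ becomes $T^{3/4}$ in the worst case.

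## 1 Introduction

In online learning a player repeatedly picks one of $K$ actions, pays its loss, and is compared with the best fixed action. A feedback graph specifies what the player sees: each action reveals the losses of its out-neighbors (Mannor and Shamir, 2011). When all vertices have self-loops, the regret after $T$ rounds is at most $\sqrt{\alpha T}$ up to factors logarithmic in $K$ and $T$, where $\alpha$ is the independence number (Alon et al., 2015, 2017). Rouyer et al. (2022) showed that one algorithm can combine a guarantee of this kind with polylogarithmic regret on stochastic losses, even when the graph varies over time.

These results suggest that the graph takes the place of the number of actions. Yet $K$ does not go away. For a fixed graph, the adversarial bound of Rouyer et al. is $4\sqrt{\tilde\alpha T\ln K}+K$, where $\tilde\alpha$ is the strong independence number. Their stochastic bound also has terms linear in $K$. With full information, by contrast, $\ln K$ can be replaced by the Littlestone dimension $d$ of the class of possible losses (Ben-David et al., 2009; Hanneke et al., 2021). We ask which feedback graphs permit the same replacement, and at what rate.

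The standard tools do not answer this question. The covers used with full information are built from past loss vectors, which the player does not see. Importance-weighted estimates are available, but they inherit the shape of the neighborhoods of the graph, which can be arbitrarily complex even when $d=1$.

**Our contribution.** We classify all families of graphs with self-loops. Write $\delta(G)$ for the fractional domination number of $G$.

**Theorem 1 (Informal).** *Fix $d\ge1$ and a family $\mathcal G$ of directed graphs with self-loops. Over loss classes of Littlestone dimension $d$ and sequences of graphs from $\mathcal G$, the minimax regret is*

$$
\begin{cases}
\tilde\Theta(\sqrt T) & \text{if } \alpha \text{ is bounded on }\mathcal G,\\[2pt]
\tilde\Theta\big(T^{\frac{2d+1}{3d+2}}\big) & \text{if } \alpha \text{ is unbounded and } \delta \text{ is bounded},\\[2pt]
\Theta(T) & \text{if } \delta \text{ is unbounded}.
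\end{cases}
$$

Tournaments, stars and bandit graphs are examples of the three cases. In the middle case the dimension enters the exponent, which takes the values $3/5,\,5/8,\,7/11,\dots$ and tends to $2/3$. Three further results complete the picture.

- In the first case the regret is $O(\sqrt{\alpha dT}\ln T)$, which is optimal up to the logarithm. Seeing each graph before acting is necessary: otherwise the regret can be linear for $\alpha=2$ and $d=1$.
- On a fixed graph, a single algorithm has adversarial regret governed by the Littlestone dimension and polylogarithmic stochastic regret governed by the VC dimension.
- Every full-information learner, for every class of bounded losses, can be converted into a learner for graph feedback. The conversion is optimal up to a logarithm for all full-information rates $T^\beta$ with $1/2\le\beta<1$.

These are statements about regret. Our algorithms are not computationally efficient.

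### 1.1 Additional Related Work

Alon et al. (2015) classified single graphs, with unrestricted losses, into the rates $\sqrt T$, $T^{2/3}$ and $T$. All graphs with self-loops fall into their first class. Eldowa et al. (2023) sharpened the dependence on $K$ for undirected graphs. Kocák and Carpentier (2023) found the minimax regret at every horizon up to factors polylogarithmic in $K$, and showed that large stars have rate $T^{2/3}$. Intermediate exponents also occur in partial monitoring with infinitely many outcomes (Lattimore, 2022). Other best-of-both-worlds bounds for graphs are due to Erez and Koren (2021), Ito et al. (2022) and Dann et al. (2023).

Littlestone-type bounds are known for particular kinds of partial feedback, such as bandit classification (Daniely and Helbertal, 2013). There the feedback is tied to the hypotheses, whereas our graphs are arbitrary. Lykouris et al. (2018) gave a black-box reduction from graph feedback to full information. It feeds importance-weighted estimates to the base learner, so that learner must handle vectors outside the loss class.

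We borrow several ideas. Experts that guess when to update come from Ben-David et al. (2009), who build on Littlestone (1988). Representing a set of actions by a nearly unanimous distribution is close to arguments of Malliaris and Shelah (2014) and Hanneke et al. (2021). Our rigid sets adapt the irreducible classes of Ghazi et al. (2021). We also use the Prod update (Cesa-Bianchi et al., 2007), estimation of loss differences (Thune and Seldin, 2018), and the common-noise device of Gerchinovitz and Lattimore (2016).

## 2 Problem Setting and Definitions

**Problem Setting.** The learner knows a finite set $V$ of $K\ge2$ actions, a nonempty closed class $\mathcal L\subseteq[0,1]^V$, and a horizon $T\ge3$. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in\mathcal L$ and directed graphs $G_1,\dots,G_T$ on $V$ with all self-loops. In round $t$ the learner sees $G_t$, plays $I_t$, and observes $\ell_t$ on the out-neighborhood $N_t^{\rm out}(I_t)$. In-neighborhoods are written $N_t^{\rm in}$. The pseudo-regret is

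$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_{i\in V}\mathbb E\sum_{t=1}^T\ell_t(i).$$

In the stochastic regime the vectors $\ell_t$ are i.i.d., with possibly dependent coordinates. We write $\mu$ for their mean, $\Delta_i=\mu(i)-\min_j\mu(j)$ for the gaps, and $\Delta_{\min}$ for the smallest positive gap. For a function $f$ and a distribution $q$ on $V$, let $f(q)=\sum_iq(i)f(i)$.

**Properties of Graphs.** The independence number $\alpha(G)$ is the size of a largest set with no edge between distinct members. Following Rouyer et al. (2022), a set is *strongly independent* if no two distinct members are joined in both directions. The family of these sets is $\mathcal I(G)$, and their largest size is $\tilde\alpha(G)\ge\alpha(G)$. The fractional domination number is defined by

$$1/\delta(G)=\max_\pi\min_{i\in V}\pi(N^{\rm in}(i)),$$

where $\pi$ ranges over distributions on $V$. We let $\pi_t$ be a maximizer for $G_t$. One always has $\delta(G)\le2\alpha(G)$ (Lemma 1).

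**Properties of Loss Classes.** Until Section 6 we take $\mathcal L\subseteq\{0,1\}^V$. The Littlestone dimension of $W\subseteq V$ is defined recursively. The empty set has dimension $-1$, and other sets have dimension at least $0$. For $k\ge0$, we have $\dim W\ge k+1$ if and only if some $\ell\in\mathcal L$ splits $W$ into parts $W\cap\{\ell=0\}$ and $W\cap\{\ell=1\}$ that both have dimension at least $k$.

Let $d=\dim V$ and assume $d\ge1$. The VC dimension $v$ is the largest number of loss vectors on which the actions realize all binary patterns. Then $1\le v\le d\le\log_2K$.

For nonempty $W$, let $\sigma_W(\ell)$ be a value $y$ maximizing $\dim(W\cap\{\ell=y\})$, and put

$$W^\ell=\{i\in W:\ell(i)\ne\sigma_W(\ell)\}.$$

By the definition of the dimension, $\dim W^\ell<\dim W$.

Real-valued losses reduce to this setting. The learner draws $u_t$ uniformly from $[0,1]$ and replaces $\ell_t(i)$ by $\mathbb 1[\ell_t(i)>u_t]$, which preserves expected losses. Our upper bounds then hold with the dimensions of the thresholded class.

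## 3 Algorithms

The learner cannot simulate a cover of $\mathcal L$, so it grows a substitute from its partial observations.

**Definition 1.** A *tracker* of depth $n$, width $M\ge1$ and accuracy $\varepsilon\ge0$ is a rule for growing a rooted tree of depth at most $n$. Each node $s$ carries a nonempty set $W_s\subseteq V$, and the root carries $V$. In each round, every node proposes a distribution $q_s$ on $V$. When shown the restriction of the loss $\ell$ to a set $A$, the node acquires at most $M$ new children, possibly at random.

The rule also specifies when $s$ *errs* on an action $i\in W_s$. This may depend on $\ell$ but not on $A$, and the learner need not be able to detect it. We require:

1. If $s$ does not err on $i$, then $\ell(q_s)\le\ell(i)+\varepsilon$.
2. If $s$ errs on $i$ and $i\in A$, then with probability at least $1/2$ some new child of $s$ contains $i$.

Our tracker for Littlestone classes also accepts a *hint* $H\subseteq V$ at the start of each round. The default hint is $H=V$.

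**Proposition 1.** *There is a tracker of depth $d$, width $2T+2$ and accuracy $1/T$ with the following property. Whenever $s$ does not err on $i$,*

$$q_s\{j:\ell(j)\ne\ell(i)\}\le1/T,\qquad\text{and}\qquad i\in H\ \Rightarrow\ q_s(H)=1.\tag{1}$$

*Proof.* Declare an error exactly when (1) fails, so that the first requirement holds. Let $W=W_s$, and call a distribution $q$ on $W$ *good* if $q(W^\ell)\le1/T$ for every $\ell\in\mathcal L$. By the minimax theorem, if a nonempty $U\subseteq W$ supports no good distribution, then there is a distribution $\nu_U$ on $\mathcal L$ with

$$\Pr_{\ell'\sim\nu_U}[i\in W^{\ell'}]\ge1/T\qquad\text{for all }i\in U.$$

The node proposes a good distribution on $W\cap H$ if there is one. Failing that, it proposes a good distribution on $W\setminus H$, and failing that, any distribution.

The node has two kinds of children. For each nonempty part $U\in\{W\cap H,W\setminus H\}$ that supports no good distribution, it takes the sets $W^{\ell'}$ for $T$ independent draws $\ell'\sim\nu_U$. It also takes those sets $W\cap A\cap\{\ell=y\}$, $y\in\{0,1\}$, whose dimension is below $\dim W$. Empty sets are discarded. Dimensions decrease along edges, so the depth is at most $d$.

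Suppose $s$ errs on $i\in A$. If the part containing $i$ supports no good distribution, a child of the first kind contains $i$ with probability at least $1-(1-1/T)^T>1/2$. Otherwise $q_s$ is good and the second condition of (1) holds. The first condition can then fail only if $i\in W^\ell$. In that case $W^\ell\cap A$ is a child of the second kind that contains $i$. ∎

We run exponential weights on the growing tree. The root starts with weight $1$. To *update with scores* $x(s)$, multiply the weight of every existing node by $e^{-x(s)}$, grow the tree, and give each new child $1/(MT)$ times the new weight of its parent. Let $w_t$ be the normalized weights in round $t$, and let $\bar q_t=\sum_sw_t(s)q_s$.

> **Algorithm 1.** *Input:* a tracker and $\eta>0$. In round $t$:
>
> 1. Set $\gamma_t=\eta\,\delta(G_t)$. If $\gamma_t>1/2$, play any action and skip the remaining steps.
> 2. Play $I_t\sim p_t=(1-\gamma_t)\bar q_t+\gamma_t\pi_t$.
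> 3. Set $P_t(j)=p_t(N_t^{\rm in}(j))$ and $\hat\ell_t(j)=\ell_t(j)\,\mathbb 1[j\in N_t^{\rm out}(I_t)]/P_t(j)$.
> 4. Update with scores $\eta\hat\ell_t(q_s)$ and observed set $A=N_t^{\rm out}(I_t)$.

When $\alpha$ is unbounded, plain importance weighting leads to the rate $T^{2/3}$. To do better, we subtract a baseline that usually equals the loss of the best action. For a *reference set* $W$ containing that action, the natural baseline is $\sigma_W(\ell)$. The graph may hide this value. The next proposition shows that when it does, the learner can find sets of smaller dimension instead.

**Proposition 2.** *Fix a graph, a distribution $\pi$ with $\pi(N^{\rm in}(j))\ge1/\delta$ for all $j$, and a nonempty $W\subseteq V$. These determine a set $H\subseteq V$ with the following property. From the feedback of an action $J\sim\pi$ on any $\ell\in\mathcal L$, one can compute a vector $\hat r$ and two successors $W_1,W_2\subseteq W$ of dimension below $\dim W$ such that, for some $b$ not depending on $J$:*

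*(a) $\mathbb E\,\hat r(j)=\ell(j)-b$, $\ |\hat r(j)|\le2\delta$ and $\mathbb E\,\hat r(j)^2\le3\delta$ for all $j\in V$.*

*(b) Call $j$ typical if $j\in H$ and $\ell(j)=b$. Every typical $j$ has $\hat r(j)=0$.*

*(c) If $j\in W$ is not typical, then $\Pr[j\in W_1\cup W_2]\ge1/(2\delta)$.*

*Proof.* Call $U\subseteq W$ *rigid* if for every $\ell'\in\mathcal L$ there is a $y$ with $\dim(U\cap\{\ell'=y\})=\dim W$. This $y$ must be $\sigma_W(\ell')$. Hence the restriction of a loss to a rigid set reveals its baseline. A set that is not rigid is the union of two sets of dimension below $\dim W$. Define

$$D=\{k\in V:W\cap N^{\rm out}(k)\text{ is rigid}\},\qquad H=\{j\in V:\pi(D\cap N^{\rm in}(j))\ge1/(2\delta)\}.$$

If $\pi(D)\ge1/(2\delta)$, set $b=\sigma_W(\ell)$ and $\hat b=b\,\mathbb 1[J\in D]/\pi(D)$. Otherwise $H$ is empty, and we set $b=\hat b=0$. Let

$$
\hat r(j)=\begin{cases}
\dfrac{\mathbb 1[J\in D\cap N^{\rm in}(j)]}{\pi(D\cap N^{\rm in}(j))}\,(\ell(j)-b), & j\in H,\\[10pt]
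\dfrac{\mathbb 1[J\in N^{\rm in}(j)]}{\pi(N^{\rm in}(j))}\,\ell(j)-\hat b, & j\notin H.
\end{cases}
$$

This vector is computable from the feedback. Its mean, its range and part (b) are immediate. The second moment is at most $2\delta$ in the first case. In the second case $\hat r(j)$ is a difference of nonnegative terms, so the second moment is at most $\delta+2\delta$.

If $J\in D$, let $W_1=W_2=W^\ell\cap N^{\rm out}(J)$. Otherwise let $W_1,W_2$ be two sets of dimension below $\dim W$ whose union is $W\cap N^{\rm out}(J)$.

Let $j\in W$ be atypical. If $j\in H$, it lies in a successor whenever $J\in D\cap N^{\rm in}(j)$. If $j\notin H$, it lies in a successor whenever $J\in N^{\rm in}(j)\setminus D$. In each case the event has probability at least $1/(2\delta)$. ∎

The learner does not know which successors contain the best action. It therefore runs one sub-learner for each guess and chooses among them with a bandit algorithm. To keep the number of guesses small, the reference set may change only in a few marked rounds. Put

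$$m=\lceil T^{1/(3d+2)}\rceil,\qquad\gamma=m^{-(d+1)},\qquad\eta=m^{-d}/(4\delta).\tag{2}$$

A *script* is a word in $\{0,1,2\}^{2m}$ with at most $d$ nonzero letters. There are at most $(4m+1)^d$ scripts.

> **Algorithm 2.** *Input:* $\delta\ge\max_t\delta(G_t)$. Each script has a sub-learner with a reference set $W$, initially $V$, and its own weighted copy of the tracker of Proposition 1. All copies share one random seed. In round $t$:
>
> 1. Each sub-learner computes the set $H$ of Proposition 2 for $(G_t,\pi_t,W)$, uses it as its hint, and recommends its mixture $\bar q_t$.
> 2. With probability $1-\gamma$, let EXP3 choose a script. Play an action drawn from that script's recommendation, and report the loss to EXP3 only.
> 3. Otherwise *explore*: play $J\sim\pi_t$. Each sub-learner computes its vector $\hat r$ and updates with scores $-\ln(1-\eta\hat r(q_s))$ and observed set $A=N_t^{\rm out}(J)$.
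> 4. *Mark* an exploration round with probability $m/(\gamma T)$. After the $k$-th marked round, for $k\le2m$, a sub-learner whose $k$-th letter is $a\ne0$ replaces $W$ by $W_a$, provided $W_a\neq\emptyset$.

The marking probability is at most $1$ once $T$ exceeds a constant depending on $d$. For smaller $T$ the algorithm may play arbitrarily.

## 4 Adversarial Analysis

We begin with bounded independence number.

**Theorem 2.** *Suppose $\sum_t\alpha(G_t)\le\alpha T$. Run Algorithm 1 with a tracker of depth $n$, width $M$ and accuracy $\varepsilon$, and with $\eta=\sqrt{\Lambda/(\alpha T\ln T)}$, where $\Lambda=1+n\ln(MT)$. Then*

$$\mathcal R_T\le\varepsilon T+8\sqrt{\Lambda\alpha T\ln T}.$$

*In particular, the tracker of Proposition 1 gives $\mathcal R_T\le1+16\sqrt{\alpha dT}\ln T$.*

The first inequality does not require binary losses, a fact we use in Section 6. The next theorem makes no assumption on the independence numbers.

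**Theorem 3.** *If $\delta(G_t)\le\delta$ for all $t$, then Algorithm 2 satisfies*

$$\mathcal R_T\le C_d\,\delta\,T^{\frac{2d+1}{3d+2}}\ln T,$$

*where $C_d$ depends only on $d$.*

**Proof sketch.** In both proofs we follow the best action down the tree. In Algorithm 1 this action is observed with probability at least $\eta$, so its nodes err $O(n/\eta)$ times. That is no larger than the usual penalty of exponential weights.

In Algorithm 2, some script makes the best action typical in all but $O(T/m)$ rounds, and essentially only those rounds contribute variance. Ignoring $d$, $\delta$ and logarithms, exploration costs $\gamma T$, estimation costs $\sqrt{T/(\gamma m)}$, and finding the script costs $\sqrt{m^dT}$. The choice (2) balances these terms. Full proofs are in Appendices B and C.

We can now state the classification formally. Let $\mathcal G$ be a nonempty family of finite directed graphs with self-loops and at least two vertices each. Let $\mathcal R_T^*(\mathcal G,d)$ be the supremum of the minimax regret over the vertex sets $V$ occurring in $\mathcal G$ and the binary classes on $V$ of dimension at most $d$. The adversary may use any sequence of graphs in $\mathcal G$ with vertex set $V$.

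**Theorem 4.** *Let $d\ge1$. Set $\theta=1/2$ if $\alpha$ is bounded on $\mathcal G$, set $\theta=1$ if $\delta$ is unbounded on $\mathcal G$, and set $\theta=\frac{2d+1}{3d+2}$ otherwise. There are constants $c,C>0$, depending only on $\mathcal G$ and $d$, such that for all $T\ge3$,*

$$c\,T^\theta\le\mathcal R_T^*(\mathcal G,d)\le\min\{T,\ C\,T^\theta\ln T\}.$$

*The lower bound holds with a fixed graph and stochastic losses.*

The lower bound in the middle case identifies an independent set with the affine space $\mathbb F_m^d$ and rewards random hyperplanes. We prove it in Appendix D, along with the following two complements to Theorem 2.

**Proposition 3.** *(a) For integers $\alpha\ge2$, $d\ge1$ and $T\ge\alpha d$, there are a class of dimension at most $d$ and a sequence of undirected graphs of independence number $\alpha$ that force regret $\sqrt{\alpha dT}/46$.*

*(b) If $G_t$ is revealed only after $I_t$ is played, then a class of dimension $1$ and undirected graphs of independence number $2$ can force regret $T/2$.*

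Part (b) contrasts with the usual theory. For undirected graphs, regret $O(\sqrt{\alpha T\ln K})$ is achievable even when each graph is revealed after the action (Alon et al., 2017).

## 5 Stochastic Analysis

In this section $G_t=G$ for all $t$. Gap-dependent bounds call for confidence intervals that hold for all actions at once, and a union bound over $V$ would bring back $\ln K$.

The exploration set of Rouyer et al. (2022) removes this difficulty. It assigns every action to one of at most $\tilde\alpha$ observers, so we only need a union bound over observers and distinct loss patterns. We combine it with the test-and-switch approach of Bubeck and Slivkins (2012).

Let $B=\lceil C_0\tilde\alpha v\ln T\rceil$ for a large universal constant $C_0$. Put $t_0=0$, and for $k\ge1$ put $t_k=4^kB$ and $\rho_k=2^kB$. Epoch $k$ consists of the rounds $t_{k-1}<t\le t_k$.

> **Algorithm 3.** All actions start active. In epoch $k$:
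>
> 1. The *level* $\lambda_k(i)$ is $k$ if $i$ is active, and otherwise is the epoch in which $i$ was eliminated. Put $r_k(i)=2^{-\lambda_k(i)}t_k$.
> 2. Scan the actions by decreasing level. Add to $S_k$ each action that is not an out-neighbor of an earlier member. Let $o_k(i)$ be the first member of $S_k$ in $N^{\rm in}(i)$.
> 3. Give each $j\in S_k$ probability $4^{\lambda_k(j)-k}/\tilde\alpha$, and give the leftover mass to the first member of $S_k$. Play from this distribution $p_k$ throughout the epoch.
> 4. Starting from $\hat L_0=0$, set $\hat L_t(i)=\hat L_{t-1}(i)+\ell_t(i)\,\mathbb 1[I_t=o_k(i)]/p_k(o_k(i))$.
> 5. If $\sum_{s\le t}\ell_s(I_s)>\hat L_t(i)-r_k(i)+132\rho_k$ for some $i$, run Algorithm 1, with the tracker of Proposition 1, for all remaining rounds.
> 6. At the end of the epoch, eliminate each active $i$ with $\hat L_{t_k}(i)>\min_{j\text{ active}}\hat L_{t_k}(j)+12\rho_k$.

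As in Proposition 1 of Rouyer et al., the scan makes $S_k$ strongly independent and ensures $\lambda_k(o_k(i))\ge\lambda_k(i)$. In particular $|S_k|\le\tilde\alpha$, so $p_k$ is a distribution.

**Theorem 5.** *Against any oblivious loss sequence, Algorithm 3 satisfies*

$$\mathcal R_T=O\big(\sqrt{\alpha dT}\ln T+\sqrt{\tilde\alpha vT\ln T}\big).$$

*Against stochastic losses it satisfies both $\mathcal R_T=O(\sqrt{\tilde\alpha vT\ln T})$ and*

$$\mathcal R_T=O\Bigg(v(\ln T)^2\max_{S\in\mathcal I(G)}\sum_{i\in S:\Delta_i>0}\frac1{\Delta_i}+\frac{\tilde\alpha v\ln T}{\Delta_{\min}}\Bigg).$$

*All hidden constants are universal.*

The leading stochastic term is that of Rouyer et al. multiplied by $v$. In exchange, every dependence on $K$ is gone. The optimal action need not be unique.

**Proof sketch.** The estimates are accurate to within $r_k(i)$ in both regimes, so the test certifies small regret until it fires. On stochastic losses, the gap of an eliminated action outweighs its confidence radius, and with high probability the test never fires. Details are in Appendix E.

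## 6 Extension to Arbitrary Loss Classes

We now let $\mathcal L\subseteq[0,1]^V$ be any closed class. We assume only a full-information learner, whose regret on every sequence of $n$ losses from $\mathcal L$ is at most $R_n$.

**Theorem 6.** *(a) If $\sum_t\alpha(G_t)\le\alpha T$, then for every $n\ge1$ there is an algorithm with*

$$\mathcal R_T\le\frac{R_n}{n}\,T+8\sqrt{\alpha nT}\ln T.$$

*In particular, if $T\ge\alpha$ and $R_n\le n^\beta$ for all $n$, where $\beta\in[1/2,1)$, then*

$$\mathcal R_T=O\Big(T\,(\alpha/T)^{\frac{1-\beta}{3-2\beta}}\ln T\Big).$$

*(b) For every $\beta\in[1/2,1)$ and all integers $T\ge\alpha\ge2$, there are a class with $R_n\le n^\beta$ for all $n$ and a sequence of undirected graphs of independence number $\alpha$ that force regret $\Omega\big(T(\alpha/T)^{\frac{1-\beta}{3-2\beta}}\big)$.*

Any sublinear full-information rate thus yields a sublinear rate under graph feedback, uniformly in $K$. For $\beta=1/2$, the optimal worst-case guarantee is $\tilde\Theta(\alpha^{1/4}T^{3/4})$.

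**Proof sketch.** Each node of the tracker runs a copy of the full-information learner. Given a partial observation, the node completes it to the member of $\mathcal L$ that is worst for its own proposal. An observed action that beat the proposal on the true loss also beats it on the completed loss. The regret bound limits how often this can happen along a branch. Both parts are proved in Appendix F.

## 7 Conclusion

Once the number of actions is replaced by the Littlestone dimension, graphs with self-loops fall into three classes. The independence number decides whether the square-root rate survives, and the fractional domination number decides whether learning is possible. Between the two lies the exponent $(2d+1)/(3d+2)$.

We leave open the remaining factor $\ln T$, a version of Theorem 5 for time-varying graphs, and the extension to graphs without self-loops. It would also be useful to identify loss classes for which the trackers can be implemented efficiently.

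## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput., 2017.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. Mach. Learn., 2007.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. COLT, 2013.
- C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
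- L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. NeurIPS, 2023.
- L. Erez and T. Koren. Towards best-of-all-worlds online learning with feedback graphs. NeurIPS, 2021.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.
- S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.
- A. Harutyunyan, T.-N. Le, A. Newman, and S. Thomassé. Domination and fractional domination in digraphs. Electron. J. Combin., 2018.
- S. Ito, T. Tsuchiya, and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS, 2022.
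- T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.
- T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. COLT, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Mach. Learn., 1988.
- T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.
- M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. Trans. Amer. Math. Soc., 2014.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.
- T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.
- C. Rouyer, D. van der Hoeven, N. Cesa-Bianchi, and Y. Seldin. A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. arXiv:2206.00557, 2022.
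- T. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Tools

The first claim below appears in Harutyunyan et al. (2018). The second is a version of a standard variance bound that does not involve $K$.

**Lemma 1.** *Let $G$ have independence number $\alpha$. Then $\delta(G)\le2\alpha$. Moreover, if $p$ is a distribution with $P(j):=p(N^{\rm in}(j))\ge\eta>0$ for all $j$, then $\sum_jp(j)/P(j)\le1+2\alpha\ln(1/\eta)$.*

*Proof.* By the theorem of Motzkin and Straus (1965), two independent draws from any distribution $u$ are equal or joined in some direction with probability at least $1/\alpha$. Hence

$$\sum_ju(j)\,u(N^{\rm in}(j))\ge1/(2\alpha).$$

The minimax theorem now gives the first claim.

For the second, let $U=\{j:P(j)\le x\}$. If $p(U)>0$, apply the display to $p$ conditioned on $U$. This gives $p(U)^2/(2\alpha)\le\sum_{j\in U}p(j)P(j)\le x\,p(U)$, so $p(U)\le2\alpha x$. Therefore

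$$\sum_j\frac{p(j)}{P(j)}=\int_0^{1/\eta}p\{j:P(j)<1/y\}\,dy\le1+\int_1^{1/\eta}\frac{2\alpha}y\,dy.\qquad∎$$

Fix a loss sequence, a graph sequence and an action $i$. We define a *pointer* into the tree of a tracker. Let $s_1$ be the root. Let $s_{t+1}$ be a new child of $s_t$ containing $i$ if there is one, and let $s_{t+1}=s_t$ otherwise.

Write $q_t^*$ for the proposal of $s_t$, and $X_t$ for the indicator that $s_t$ errs on $i$. Both are determined by the randomness before round $t$. Let $O_t$ be the conditional probability that the tracker is shown $\ell_t(i)$. Let $x_t$ denote the scores, with $x_t=0$ in rounds without an update.

**Lemma 2.** *We have $\mathbb E\sum_tO_tX_t\le2n$. Moreover, with $\Lambda=1+n\ln(MT)$,*

$$-\sum_t\ln\sum_sw_t(s)e^{-x_t(s)}\le\sum_tx_t(s_t)+\Lambda.$$

*Proof.* The pointer moves at most $n$ times, and it moves in round $t$ with conditional probability at least $O_tX_t/2$. This proves the first claim.

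In round $t$ the total weight is multiplied by at most $(1+1/T)\sum_sw_t(s)e^{-x_t(s)}$. The final weight of $s_{T+1}$ is at least $(MT)^{-n}\exp(-\sum_tx_t(s_t))$. Comparing this with the final total weight and taking logarithms proves the second claim. ∎

**Lemma 3.** *(a) If a distribution $Q$ has density $1+u\ge1/2$ with respect to $P$, then $\mathrm{KL}(P\|Q)\le\mathbb E_Pu^2$.*

*(b) Let $P_0,\dots,P_N$ be distributions on a common space, with $N\ge2$ and $\frac1N\sum_{a=1}^N\mathrm{KL}(P_0\|P_a)\le1/8$. Let $n_1,\dots,n_N\ge0$ be random variables whose sum is at most $\tau$. Then $\frac1N\sum_a\mathbb E_a[\tau-n_a]\ge\tau/4$.*

*Proof.* Part (a) follows from $-\ln(1+u)\le-u+u^2$ and $\mathbb E_Pu=0$. For (b), Pinsker's inequality gives $\mathbb E_an_a\le\mathbb E_0n_a+\tau\sqrt{\mathrm{KL}(P_0\|P_a)/2}$. By concavity, the average over $a$ is at most $\tau/2+\tau/4$. ∎

## B Proof of Theorem 2

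If $\eta<1/T$ the claimed bound exceeds $T$, so assume $\eta\ge1/T$. Let $i$ be the best action and $\alpha_t=\alpha(G_t)$. A skipped round costs at most $1\le2\eta\delta(G_t)\le4\eta\alpha_t$. In the next two paragraphs, sums over $t$ run over the other rounds.

In those rounds $P_t(j)\ge\eta$ for all $j$, and $\bar q_t\le2p_t$. For a nonnegative random variable $x$ we have $-\ln\mathbb Ee^{-x}\ge\mathbb Ex-\frac12\mathbb Ex^2$. Lemma 2 and Jensen's inequality therefore give

$$\sum_t\big(\hat\ell_t(\bar q_t)-\hat\ell_t(q_t^*)\big)\le\frac\Lambda\eta+\frac\eta2\sum_t\sum_j\bar q_t(j)\hat\ell_t(j)^2.$$

Given the past, $\hat\ell_t(j)$ has mean $\ell_t(j)$ and second moment at most $1/P_t(j)$, while $\bar q_t$ and $q_t^*$ are fixed. By Lemma 1,

$$\mathbb E\sum_t\big(\ell_t(\bar q_t)-\ell_t(q_t^*)\big)\le\frac\Lambda\eta+\eta\sum_t(1+2\alpha_t\ln T).$$

Next, $\ell_t(q_t^*)\le\ell_t(i)+\varepsilon+X_t$. Since $O_t\ge\eta$, Lemma 2 gives $\mathbb E\sum_tX_t\le2n/\eta\le2\Lambda/\eta$. Also $\ell_t(p_t)\le\ell_t(\bar q_t)+\gamma_t$, where $\gamma_t\le2\eta\alpha_t$.

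Adding these bounds and the cost of the skipped rounds yields

$$\mathcal R_T\le\varepsilon T+3\Lambda/\eta+5\eta\alpha T\ln T=\varepsilon T+8\sqrt{\Lambda\alpha T\ln T}.$$

For the tracker of Proposition 1 we have $MT\le T^3$, and hence $\Lambda\le4d\ln T$. ∎

## C Proof of Theorem 3

By enlarging $C_d$, we may assume that the marking probability is at most $1$. Let $i$ be the best action, and let $Z_t$ indicate that round $t$ explores.

**The ideal sub-learner.** For the analysis, consider an additional sub-learner that uses the same seed. After each marked round, it moves to a successor containing $i$ whenever there is one. Its reference set always contains $i$, and it changes at most $d$ times because each change lowers the dimension.

If at most $2m$ rounds are marked, this sub-learner coincides with that of some script. The number of marked rounds is binomial with mean $m$, so it exceeds $2m$ with probability at most $e^{-m/3}$. From now on $\bar q_t$, $q_t^*$, $X_t$ and $\hat r_t$ refer to the ideal sub-learner.

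**Control of the script selection.** Let $N\le(4m+1)^d$ be the number of scripts. Condition on the exploration rounds, their actions, the marks and the seed. All recommendations are then fixed, so EXP3 faces an oblivious $N$-armed problem with at most $T$ rounds. When tuned for horizon $T$, its pseudo-regret is at most $\sqrt{2NT\ln N}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

Removing the conditioning, and using that $Z_t$ is independent of $\bar q_t$, we obtain

$$\mathcal R_T\le\gamma T+\sqrt{2NT\ln N}+Te^{-m/3}+(1-\gamma)\,\mathbb E\sum_t\big(\ell_t(\bar q_t)-\ell_t(i)\big).\tag{3}$$

**Control of the exceptional rounds.** We have $O_t\ge\gamma/\delta$, so Lemma 2 bounds the errors. Let $Y_t$ indicate that $i$ is not typical for $\ell_t$, $G_t$ and the current reference set. This is determined by the randomness before round $t$. By Proposition 2(c), the reference set changes in round $t$ with conditional probability at least $Y_t\,m/(2\delta T)$. Thus

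$$\mathbb E\sum_tX_t\le\frac{2d\delta}\gamma,\qquad\mathbb E\sum_tY_t\le\frac{2d\delta T}m.\tag{4}$$

**Control of the variance.** Let $V_t$ be the expectation of $\hat r_t(q_t^*)^2$ given the past and $Z_t=1$. By Jensen's inequality and parts (a) and (b) of Proposition 2,

$$V_t\le3\delta\;q_t^*\{j:j\text{ is not typical}\}.$$

Suppose $X_t=Y_t=0$. Then $i\in H$ and $\ell_t(i)=b$. By (1), $q_t^*$ is supported on $H$ and puts mass at most $1/T$ on $\{\ell_t\ne b\}$. In all cases, therefore,

$$V_t\le3\delta\,(X_t+Y_t+1/T).\tag{5}$$

**Regret of the ideal sub-learner.** We have $|\eta\hat r_t(q_s)|\le1/2$, and $u\le-\ln(1-u)\le u+u^2$ for $|u|\le1/2$. In an exploration round, $\sum_sw_t(s)e^{-x_t(s)}=1-\eta\hat r_t(\bar q_t)$. Lemma 2 thus gives

$$\sum_tZ_t\big(\hat r_t(\bar q_t)-\hat r_t(q_t^*)\big)\le\frac\Lambda\eta+\eta\sum_tZ_t\,\hat r_t(q_t^*)^2,$$

with $\Lambda\le4d\ln T$. Take expectations and divide by $\gamma$. The baseline cancels by Proposition 2(a), leaving

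$$\mathbb E\sum_t\big(\ell_t(\bar q_t)-\ell_t(q_t^*)\big)\le\frac\Lambda{\eta\gamma}+\eta\,\mathbb E\sum_tV_t.$$

Now use $\ell_t(q_t^*)\le\ell_t(i)+1/T+X_t$, together with (4), (5) and $3\delta\eta\le1$:

$$\mathbb E\sum_t\big(\ell_t(\bar q_t)-\ell_t(i)\big)\le\frac\Lambda{\eta\gamma}+\frac{6d\delta^2\eta T}m+\frac{4d\delta}\gamma+2.$$

By (2) and $T\le m^{3d+2}$, this is $O(d\,\delta\,m^{2d+1}\ln T)$. In (3), we also have $\gamma T\le m^{2d+1}$, $\sqrt{NT}\le5^{d/2}m^{2d+1}$ and $\ln N=O(d\ln T)$. The term $Te^{-m/3}$ is bounded by a function of $d$. Since $m\le2T^{1/(3d+2)}$, the theorem follows. ∎

## D Proofs of Theorem 4 and Proposition 3

The three cases of Theorem 4 are disjoint by Lemma 1. Their upper bounds follow from Theorems 2 and 3 and from $\mathcal R_T\le T$. For the lower bounds, write $\ell_S$ for the vector that is $0$ on $S$ and $1$ elsewhere. A class of vectors $\ell_{\{i\}}$ has dimension at most $1$, because each of them splits off a singleton.

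### D.1 The square-root and linear cases

Take any graph in $\mathcal G$, two actions $1$ and $2$, and $g=1/\sqrt{8T}$. Under the reference law the loss is uniform on $\{\ell_{\{1\}},\ell_{\{2\}}\}$. Under alternative $a\in\{1,2\}$, the vector $\ell_{\{a\}}$ has probability $(1+g)/2$, and every action other than $a$ has gap at least $g$. The divergence over $T$ rounds is at most $g^2T=1/8$. Lemma 3 gives regret at least $gT/4=\Omega(\sqrt T)$ under one of the alternatives.

If $\delta$ is unbounded, take $G$ with $\delta(G)\ge2T$. By the minimax theorem there is a distribution $u$ with $u(N^{\rm out}(j))\le1/(2T)$ for all $j$. Draw $i\sim u$ and use $\ell_{\{i\}}$ in every round. Consider the $T$ actions that the learner plays when all its observations equal $1$. With probability at least $1/2$ their out-neighborhoods miss $i$, and in that case the regret is $T$.

### D.2 The intermediate case

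Let $m$ be the power of two with $T^{1/(3d+2)}<m\le2T^{1/(3d+2)}$, and let $N=m^d$. Some $G\in\mathcal G$ has an independent set $U$ of size $N$. Identify $U$ with $\mathbb F_m^d$, and let

$$\mathcal L=\{\ell_U\}\cup\{\ell_F:F\text{ is an affine hyperplane of }U\}.$$

**The dimension.** A subset of a $k$-dimensional affine subspace has Littlestone dimension at most $k$. This follows by induction, since in any nontrivial split one part lies in a subspace of dimension $k-1$. Every split of $V$ has a part that is either a hyperplane or $V\setminus U$, and all losses are constant on $V\setminus U$. Hence $\dim V\le d$.

**The instances.** Under the reference law $\nu_0$, the loss is $\ell_U$ with probability $1/2$, and otherwise it is $\ell_F$ for a uniformly random hyperplane $F$. Each action in $U$ then has loss $0$ with probability $p_0=\frac12+\frac1{2m}\le\frac34$.

Let $g=m^{-(d+1)}/8$. For $i\in U$, let $\nu_i$ have density $1+u_i$ with respect to $\nu_0$, where

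$$u_i(\ell_U)=0,\qquad u_i(\ell_F)=g\,\big(m\,\mathbb 1[i\in F]-1\big).$$

For distinct $i,j\in U$ we have $\Pr[i\in F]=1/m$ and $\Pr[j\in F\mid i\in F]=(m^{d-1}-1)/(m^d-1)$. So under $\nu_i$, the probability of loss $0$ is

$$p_0+g_1\ \text{ at }i,\qquad p_0-\frac{g_1}{N-1}\ \text{ elsewhere in }U,\qquad\text{where }g_1=\frac g2\Big(1-\frac1m\Big)\in\Big[\frac g4,\frac g2\Big].$$

In particular, every action other than $i$ has gap at least $g/4$.

**The information.** By Lemma 3(a) and data processing, a play outside $U$ contributes at most $\mathbb E_0u_i^2\le g^2m/2$ to the divergence between $\nu_0$ and $\nu_i$.

A play of $j\in U$ reveals only its own loss and constants, since $U$ is independent. The likelihood ratio of this observation is at least $1-g\geq 1/2$. Lemma 3(a) therefore bounds its contribution by $x^2/(p_0(1-p_0))\le\frac{16}3x^2$, where $x$ is the shift in the mean of $j$. Summed over $i\in U$, this is at most $\frac{16}3g_1^2\big(1+\frac1{N-1}\big)\le3g^2$.

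Let $P_i$ be the law of the interaction under $\nu_i$, and let $n_{\rm out}$ count the plays outside $U$. The chain rule and $T\le m^{3d+2}$ give

$$\frac1N\sum_{i\in U}\mathrm{KL}(P_0\|P_i)\le\frac{g^2m}2\,\mathbb E_0n_{\rm out}+\frac{3g^2T}N\le\frac{\mathbb E_0n_{\rm out}}{128\,m^{2d+1}}+\frac3{64}.$$

If $\mathbb E_0n_{\rm out}>m^{2d+1}$, the regret under $\nu_0$ is at least $m^{2d+1}/2$. Otherwise Lemma 3(b) applies, and the regret under some $\nu_i$ is at least $gT/16$. Both quantities are at least $2^{-(d+8)}T^{(2d+1)/(3d+2)}$. This completes the proof of Theorem 4. ∎

### D.3 Proof of Proposition 3

We use a product of bandit problems, which we reuse in Appendix F. Let $\alpha k\le T$, $V=[\alpha]^k$ and $g=\sqrt{\alpha k/(8T)}$. Let $Y\le Y'$ be random variables in $[0,1]$ whose laws satisfy $\mathrm{KL}(Y'\|Y)\le g^2$. Draw $h\in V$ uniformly.

There are $k$ phases of length $\tau=\lfloor T/k\rfloor$, followed by zero losses. In phase $c$ the graph consists of $\alpha$ disjoint cliques, determined by coordinate $c$. Each round uses a fresh copy of $(Y,Y')$. Actions with $i_c=h_c$ receive loss $Y$, and all others receive loss $Y'$.

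Given the past, phase $c$ is an $\alpha$-armed bandit problem with a uniformly random best arm $h_c$. Take as reference the law in which all cliques show $Y'$. The average divergence is at most $g^2\tau/\alpha\le1/8$. By Lemma 3(b), the expected regret against $h$ is at least

$$\frac{k\tau}4\,\mathbb E[Y'-Y]\ge\frac T8\,\mathbb E[Y'-Y].\tag{6}$$

**Part (a).** Take $k=d$, and couple $Y'\sim\mathrm{Ber}(\frac12)$ and $Y\sim\mathrm{Ber}(\frac{1-g}2)$ monotonically. Lemma 3(a) gives the divergence condition, and (6) gives regret $gT/16\ge\sqrt{\alpha dT}/46$. The class consists of the two constant vectors and the vectors $\mathbb 1[i_c\ne a]$. Every nontrivial split fixes a new coordinate in one of its parts, so the dimension is at most $d$.

**Part (b).** Let $V=[2T]^T$, draw $h$ uniformly, and use $\ell_{\{h\}}$ in every round. Let $G_t$ consist of two disjoint cliques, $\{i:i_t=h_t\}$ and its complement. Until the learner plays in the first clique, what it knows before round $t$ depends only on $h_1,\dots,h_{t-1}$ and its own randomness. Its first such play therefore occurs in round $t$ with probability at most $1/(2T)$. With probability at least $1/2$ it never occurs, and then the regret is $T$. ∎

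## E Proof of Theorem 5

If $T\le4B$ all the bounds are trivial, so assume $T>4B$. Then $\tilde\alpha\le T$, there are $O(\ln T)$ epochs, and every epoch has $\rho_k\le2\sqrt{BT}$. We define the events below for the process that ignores the test in step 5. It agrees with Algorithm 3 until the test fires. Let $L_t=\sum_{s\le t}\ell_s$.

**Control of the estimates.** Condition on the entire loss sequence and on the past before epoch $k$. Fix $j\in S_k$ of level $\lambda$, an action $i$, and a round $t$ of the epoch. The sum

$$\sum_{t_{k-1}<s\le t}\ell_s(i)\Big(\frac{\mathbb 1[I_s=j]}{p_k(j)}-1\Big)$$

has independent centered terms bounded by $1/p_k(j)$, and variance at most $t_k/p_k(j)$. By Bernstein's inequality, its absolute value exceeds $x=2^{-\lambda}t_k/2$ with probability at most

$$2\exp\big(-p_k(j)x^2/(3t_k)\big)\le2\exp\big(-B/(12\tilde\alpha)\big).$$

By Sauer's lemma, the vector $(\ell_s(i))_{s\le T}$ takes at most $(T+1)^v$ values as $i$ varies. Take a union bound over these values, over $t$ and over $j$. Recall that $\lambda_k(o_k(i))\ge\lambda_k(i)$. For $C_0$ large enough, with probability at least $1-1/T$, every $i$ and every $t$ in every epoch $k$ satisfy

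$$|\hat L_t(i)-L_t(i)|\le\frac12\sum_{k'\le k}2^{-\lambda_{k'}(i)}t_{k'}\le r_k(i).\tag{7}$$

The last step uses $\lambda_{k'}(i)\ge\lambda_k(i)-(k-k')$.

**Adversarial regime.** Assume (7). As long as the test has not fired, the regret against every action is at most $132\rho_k$. The regret up to the switch, or up to $T$ if there is no switch, is thus at most $264\sqrt{BT}+1$. Failure of (7) adds at most $1$ in expectation. Theorem 2, applied conditionally on the past, bounds the regret of the remaining rounds.

**Stochastic regime.** The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives

$$\Pr\big[\max_i|L_t(i)-t\mu(i)|>x\big]\le8(T+1)^v e^{-x^2/(32t)}.$$

Note that $\rho_k^2/t_k=B$. Combining this with Azuma's inequality, we find that with probability at least $1-3/T$, both (7) and the following hold for all $t$ in every epoch $k$:

$$\max_i|L_t(i)-t\mu(i)|\le\rho_k,\qquad\sum_{s\le t}\big(\ell_s(I_s)-\mu(p_{k(s)})\big)\le\rho_k.$$

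Here $k(s)$ is the epoch of round $s$. The complement of this event contributes at most $3$ to the regret, so we work on the event.

For active $i$ we have $|\hat L_{t_k}(i)-t_k\mu(i)|\le2\rho_k$. An action eliminated in epoch $k$ therefore has $\Delta_i>8\cdot2^{-k}$. So optimal actions stay active, and an action that survives epoch $k$ has $\Delta_i\le16\cdot2^{-k}$. It follows that

$$\Delta_i\le32\cdot2^{-\lambda_k(i)}\qquad\text{for all }i\text{ and }k.$$

In epoch $k$, the mass $4^{\lambda_k(j)-k}/\tilde\alpha$ on a suboptimal $j\in S_k$ costs at most

$$\frac B{\tilde\alpha}\,4^{\lambda_k(j)}\Delta_j\le\min\Big\{\frac{1024B}{\tilde\alpha\Delta_j},\ \frac{32\rho_k}{\tilde\alpha}\Big\}.\tag{8}$$

The leftover mass sits on an active action. It costs at most $32\rho_k$, and it costs nothing once $2^k>32/\Delta_{\min}$. The first $k$ epochs thus cost at most $128\rho_k$ in total.

We now check that the test does not fire. Let $\mu^*=\min_i\mu(i)$. By round $t$ of epoch $k$, the learner has lost at most $t\mu^*+129\rho_k$. For every $i$,

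$$\hat L_t(i)-r_k(i)\ge t\mu^*+t\Delta_i-2r_k(i)-\rho_k\ge t\mu^*-3\rho_k.$$

For active $i$, the last step uses $r_k(i)=\rho_k$. For eliminated $i$, it uses $t\ge t_k/4$ and $\Delta_i>8\cdot2^{-\lambda_k(i)}$, which give $t\Delta_i\ge2r_k(i)$. So there is no switch.

The bound $128\rho_k\le256\sqrt{BT}$ is the gap-free claim. For the gap-dependent claim, sum the first bound in (8) over $S_k\in\mathcal I(G)$ and over the $O(\ln T)$ epochs. Then add the total leftover cost, which is at most $2048B/\Delta_{\min}$. ∎

## F Proof of Theorem 6

**Part (a).** Put $\varepsilon=R_n/n$. We build a tracker whose nodes are labeled by finite sequences from $\mathcal L$, with the empty sequence at the root. A node $s$ proposes the law $q_s$ of the action that the full-information learner plays after history $s$.

When shown $\ell$ on $A$, the node picks

$$\tilde\ell\in\arg\max\{\ell'(q_s):\ell'\in\mathcal L,\ \ell'=\ell\text{ on }A\},$$

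which exists by compactness. It creates the child $(s,\tilde\ell)$ with the set $\{i\in W_s:\tilde\ell(q_s)>\tilde\ell(i)+\varepsilon\}$, unless this set is empty.

Say that $s$ errs on $i$ if $\ell(q_s)>\ell(i)+\varepsilon$. If this happens and $i\in A$, then

$$\tilde\ell(q_s)\ge\ell(q_s)>\ell(i)+\varepsilon=\tilde\ell(i)+\varepsilon,$$

so the child contains $i$.

A node of depth $n$ would give $n$ losses in $\mathcal L$ on which the full-information learner has regret above $n\varepsilon=R_n$. So the tracker has depth $n-1$ and width $1$, and $\Lambda\le n\ln T$. Theorem 2 gives the first bound. Choosing $n=\lceil(T/\alpha)^{1/(3-2\beta)}\rceil$ gives the second.

**Part (b).** Use the product construction of Appendix D.3 with $k=\lfloor(T/\alpha)^{1/(3-2\beta)}\rfloor$. Let $Y$ have density $1+g(1-2y)$ on $[0,1]$, and let $Y'=Y+gY(1-Y)$. This is the distribution function of $Y$ evaluated at $Y$, so $Y'$ is uniform. Lemma 3(a) gives $\mathrm{KL}(Y'\|Y)\le g^2$, and $\mathbb E[Y'-Y]=g/6$. By (6), the regret is at least

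$$\frac{gT}{48}=\Omega\big(\sqrt{\alpha kT}\big)=\Omega\Big(T(\alpha/T)^{\frac{1-\beta}{3-2\beta}}\Big).$$

All these losses lie in the class of vectors in $[0,1]^V$ of the form $i\mapsto x-y\,\mathbb 1[i_c=a]$ with $0\le y\le g/4$. It remains to bound the full-information regret of this class.

Every learner has regret at most $gn$. Moreover, the expected loss is affine in the $k$ coordinate marginals of the action. These range over a product of simplices of diameter $\sqrt{2k}$, and the gradients have norm at most $g/4$. Online gradient descent with a tuned step size has regret at most the diameter times the gradient bound times $\sqrt n$ (Zinkevich, 2003). Hence

$$R_n\le g\min\{n,\sqrt{kn}\}\le g\,k^{1-\beta}n^\beta\le n^\beta,$$

where the last step uses $g^2k^{2-2\beta}\le\alpha k^{3-2\beta}/T\le1$. ∎
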